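\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\newcommand{\R}{\mathbb R}
\newcommand{\bU}{\bar U}
\newcommand{\bV}{\bar V}
\newcommand{\Xs}{X_{sol}}
\newcommand{\se}{\sigma_\epsilon}
\newcommand{\cX}{\mathcal X}
\newcommand{\RMSE}{\mathbf{RMSE}}

\title{Exact Worst Case Error in Matrix Completion with a Missing Block: Arbitrary Tails, Subspaces and Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst case error of nuclear norm minimization ($\ell_1^*$) when it fills in a missing block of an approximately low rank matrix. The answer is an explicit function of the principal angles between the dominant singular subspaces and the block. It holds in finite dimensions, for rectangular blocks, in every unitarily invariant norm, and with no spectral gap or symmetry assumption. For Haar subspaces and a square block it gives the worst case root mean squared error ($\RMSE$) in closed form. Capponi and Stojnic proposed a worst case $\RMSE$ formula for matrices whose left and right singular vectors coincide. We show that their formula is not an upper bound even in that model, and we find the sharp uniform bound for this positive semidefinite case as well.
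\end{abstract}

\section{Introduction}

Most of the theory of matrix completion (MC) concerns entries that are observed at random. Panel data often violate this premise. If some units enter an irreversible treatment on a common date, their untreated outcomes from that date on form a missing \emph{block}. A standard remedy is to impute the block by making the nuclear norm small \cite{Athey}. Real panels are only approximately of low rank, so one needs to know how much the small singular values, which we call the \emph{tail}, can distort the imputation.

Capponi and Stojnic \cite{CS} asked for the exact answer. They consider $\Xs=U\diag(\sigma,\epsilon_\sigma)V^T$ of size $n\times n$, with $\beta n$ dominant singular values, a tail bounded by $\se$, and a missing square block of side $(1-\eta)n$. Their main theorem \cite[Theorem 3.5]{CS} assumes that $U=V$ is Haar distributed and that $\sigma\gg\se$. Below the phase transition (PT) $\beta=\frac12-\sqrt{\eta(1-\eta)}$, it identifies the worst case $\RMSE$ with an integral $\xi_{CS}$, recalled in (\ref{eq:CS}).

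\underline{\emph{Main challenges:}} The value $\xi_{CS}$ is computed on one instance, in which $U=V$, the tail is flat and the spectral gap is infinite. In that instance the tail commutes with everything that matters. A worst case bound has to cover (\textbf{\emph{i}}) tails in arbitrary position, (\textbf{\emph{ii}}) different row and column geometries, and (\textbf{\emph{iii}}) dominant singular values of any size, for which the problem cannot be linearized.

\underline{\emph{Main contributions:}} Let $\theta_i$ and $\phi_i$ measure the overlap of the dominant subspaces with the rows and columns of the block (Section \ref{sec:M}), and set
\begin{equation}\label{eq:kappa}
\kappa_i\triangleq\sqrt{\frac{2}{\cos\theta_i\,\cos\phi_i\,\cos(\theta_i+\phi_i)}}.
\end{equation}
\textbf{\emph{(i)}} When $\theta_1+\phi_1<\pi/2$, the error of $\ell_1^*$ is at most that of $\se\diag(\kappa_i)$ in every unitarily invariant norm. Under a dimension condition that is automatic below the PT, one family of matrices shows that all these bounds are sharp (Theorem \ref{thm:det}).
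\textbf{\emph{(ii)}} For Haar subspaces with arbitrary dependence we obtain the limit $\xi$ of the worst case $\RMSE$ for rectangular blocks (Theorem \ref{thm:stat}). For a square block,
\begin{equation}\label{eq:xi}
\xi=\se\frac{\sqrt{4\psi-\frac{2\eta(1-\eta)}{\eta-\beta}}}{\sqrt{1-\beta}\,(1-\eta)},
\qquad
\psi\triangleq\tfrac12-\beta-\sqrt{(\tfrac12-\beta)^2-\eta(1-\eta)}.
\end{equation}
\textbf{\emph{(iii)}} For positive semidefinite matrices, which is the case $U=V$, the worst case is
\begin{equation}\label{eq:xiplus}
\xi_+=\se\frac{\sqrt{\psi}}{\sqrt{1-\beta}\,(1-\eta)}.
\end{equation}
\textbf{\emph{(iv)}} One has $\xi_{CS}<\xi_+<\xi$. The value $\xi_{CS}$ can be exceeded even when $U=V$ is Haar and the spectrum is fixed in advance (Proposition \ref{prop:counter}). Our results therefore correct the upper bound in \cite[Theorem 3.5]{CS} as well as extending it.

\subsection{Related prior work}

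Three lines of research are relevant: (\textbf{\emph{i}}) stability under random sampling; (\textbf{\emph{ii}}) rates for missing blocks; and (\textbf{\emph{iii}}) exact analyses of $\ell_1^*$ with a missing block.

(\textbf{\emph{i}}) The dual certificate analysis of nuclear norm MC goes back to \cite{CR}; see \cite{Hariri,Yan} for recent work on its sample complexity. The stability bound of \cite{CP} allows adversarial noise but carries a dimensional factor, whose necessity is studied in \cite{KS}. These sampling models exclude a large missing block.

(\textbf{\emph{ii}}) Block and staggered patterns with random noise are treated in \cite{Athey,BN,CY} and more recently in \cite{ACY,BBK}. These works give convergence rates or distributional limits. Cai, Cai and Zhang \cite{CCZ} consider a deterministic approximately low rank matrix with a missing block. Under a gap condition they obtain Schatten norm bounds of optimal order, for a different estimator based on Schur complements.

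(\textbf{\emph{iii}}) For exactly low rank matrices, the worst case PT is derived in \cite{CSa}, and the PT for independent singular vectors in \cite{CSb}. The closest work is \cite{CS}, from which we take the model, the normalization and the use of the spectrum of two projections. The threshold $\tan\theta_1\tan\phi_1=1$ appears in \cite{CS,CSa} in spectral form, and we claim no novelty for it. We know of no earlier sharp error bound for general tails.

\underline{\emph{Key highlights:}} \textbf{\emph{(i)}} We use the dual certificate of the \emph{estimate}, in place of that of the low rank part. This is why no gap is needed. The way we test the certificate was suggested by Halmos's formula for the distance to the positive cone \cite{Halmos}, and it is akin to the argument of Davis and Kahan \cite{DK}. \textbf{\emph{(ii)}} Randomness is used only to evaluate a deterministic formula, so our bounds hold for all tails simultaneously.

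\section{Preliminaries of the mathematical model}

We write $s_1(X)\ge s_2(X)\ge\cdots$ for singular values, $\|X\|=s_1(X)$, $\ell_1^*(X)=\sum_i s_i(X)$ and $\langle X,Y\rangle=\tr(X^TY)$. Given $\Xs\in\R^{n\times n}$ and a zero-one mask $M$, the estimate and its error are
\begin{equation}\label{eq:nnm}
\hat X\triangleq\arg\min\{\ell_1^*(X): M\circ X=M\circ\Xs\},\qquad W\triangleq\Xs-\hat X .
\end{equation}

\subsection{Choice of $\Xs$}

Fix $\se>0$ and $\bU,\bV\in\R^{n\times k}$ with orthonormal columns. Put $\Pi_U=I-\bU\bU^T$ and $\Pi_V=I-\bV\bV^T$. We write $\Xs=L+E$ and consider the classes
\begin{align*}
\cX&\triangleq\{L+E:\ L=\bU\Gamma\bV^T,\ \Gamma\in\R^{k\times k},\ \|E\|\le\se\},\\
\cX_+&\triangleq\{L+E:\ L=\bU\Gamma\bU^T,\ \Gamma\succeq0,\ 0\preceq E\preceq\se I\}.
\end{align*}
The matrices of \cite{CS} lie in $\cX$, with $\bU,\bV$ the first $k$ columns of $U,V$. They lie in $\cX_+$ when $U=V$. We do not require $L$ to be large or $E$ to be orthogonal to $L$.

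\subsection{Choice of $M$}\label{sec:M}

The entries $(i,j)$ with $i>l_1$ and $j>l_2$ are missing. Let $m_j=n-l_j\ge1$ and $m=\min(m_1,m_2)$, and let $J_j$ consist of the last $m_j$ columns of $I_n$. Then $W=J_1ZJ_2^T$ for some $Z\in\R^{m_1\times m_2}$. We use
\[
\RMSE\triangleq\frac{n\|W\|_F}{\sqrt{(n-k)m_1m_2}},
\]
which for a square block is the normalization of \cite{CS}.

A singular value decomposition of $J_1^T\bU$ gives orthonormal bases $(e_i)_{i\le m_1}$ of $\ran J_1$ and $(u_i)_{i\le k}$ of $\ran\bU$ such that $e_i^Tu_j=\delta_{ij}\sin\theta_i$, with $\pi/2\ge\theta_1\ge\dots\ge\theta_{m_1}\ge0$. For $i>k$ we set $\theta_i=0$ and $u_i=0$. In the same way $J_2^T\bV$ gives $e_i'$, $v_i$ and $\phi_i$. If $\theta_1,\phi_1<\pi/2$, then
\begin{equation}\label{eq:frames}
e_i=\sin\theta_i\,u_i+\cos\theta_i\,p_i,\qquad e_i'=\sin\phi_i\,v_i+\cos\phi_i\,p_i',
\end{equation}
where $(p_i)$ and $(p_i')$ are orthonormal systems in $\ran\Pi_U$ and $\ran\Pi_V$. Whenever $\cX_+$ is discussed, we assume $\bV=\bU$ and $J_1=J_2=J$, and we use the same bases on both sides.

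\section{Mathematical analysis}

Call $\Lambda$ a \emph{certificate} for $X$ if
\[
\|\Lambda\|\le1,\qquad J_1^T\Lambda J_2=0,\qquad\langle\Lambda,X\rangle=\ell_1^*(X).
\]
By the subgradient optimality condition, a feasible $X$ solves (\ref{eq:nnm}) if and only if it has a certificate. Write $X=\sum_js_j\hat u_j\hat v_j^T$ for a singular value decomposition with all $s_j>0$. The first and third conditions force $\hat u_j^T\Lambda\hat v_j=1$, and hence
\begin{equation}\label{eq:polar}
\Lambda\hat v_j=\hat u_j,\qquad\Lambda^T\hat u_j=\hat v_j .
\end{equation}

\begin{lemma}\label{lem:unique}
For every $\Xs$, problem (\ref{eq:nnm}) has exactly one solution.
\end{lemma}
\begin{proof}
A solution exists by coercivity. A certificate $\Lambda$ for one solution is a certificate for all of them, because $\langle\Lambda,\cdot\rangle$ is constant on the feasible set. By (\ref{eq:polar}), each solution $X$ has $\Lambda^TX$ symmetric and $\Lambda\Lambda^TX=X$. If $D$ is the difference of two solutions, then $H=\Lambda^TD$ is symmetric and $D=\Lambda H$. Since $H=HJ_2J_2^T$, symmetry gives $H=J_2J_2^TH=J_2(J_2^T\Lambda^TJ_1)J_1^TD=0$. Thus $D=0$.
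\end{proof}

The general upper bound rests on the following algebraic inequality.

\begin{theorem}[Algebraic constraint on $W$]\label{thm:alg}
Let $\Xs=L+E\in\cX$ and let $\Lambda$ be a certificate for $\hat X$. Let $a,b$ be a pair of unit left and right singular vectors of $\Pi_UW\Pi_V$ with singular value $\mu>0$. Define $a'\in\ran\bU$ and $b'\in\ran\bV$ by $Wb=\mu(a+a')$ and $W^Ta=\mu(b+b')$. Then
\begin{equation}\label{eq:key}
\mu^2\,(1-a'^T\Lambda b')\le\|Eb\|^2+\|E^Ta\|^2 .
\end{equation}
\end{theorem}
\begin{proof}
Set
\[
x=\begin{bmatrix}a\\b\end{bmatrix},\quad
y=\begin{bmatrix}a'\\b'\end{bmatrix},\quad
r=\begin{bmatrix}Eb\\E^Ta\end{bmatrix},\quad
H=\begin{bmatrix}0&\hat X\\\hat X^T&0\end{bmatrix},\quad
P=\frac12\begin{bmatrix}I&\Lambda\\\Lambda^T&I\end{bmatrix}.
\]
We have $E=\hat X+W-L$, $Lb=0$ and $L^Ta=0$. Therefore $r=Hx+\mu(x+y)$. Also $0\preceq P\preceq I$, and (\ref{eq:polar}) applied to $\hat X$ gives
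\[
x^TPHx=\tfrac12\sum_js_j(\hat u_j^Ta+\hat v_j^Tb)^2\ge0 .
\]
Using $(r-\mu x)^TP(r-\mu x)\ge0$, we obtain
\begin{align*}
\|r\|^2\ge r^TPr&\ge2\mu\,x^TPr-\mu^2x^TPx\\
&\ge\mu^2(x^TPx+2x^TPy)=\mu^2\big[(x+y)^TP(x+y)-y^TPy\big].
\end{align*}
Now $a+a'\in\ran J_1$ and $b+b'\in\ran J_2$, so $(a+a')^T\Lambda(b+b')=0$. As $x\perp y$, this gives $(x+y)^TP(x+y)=1+\frac12\|y\|^2$. Finally $y^TPy=\frac12\|y\|^2+a'^T\Lambda b'$, and (\ref{eq:key}) follows.
\end{proof}

\subsection{Finiteness of the worst case error}

We first identify the parameters for which no bound is possible.

\begin{proposition}\label{prop:inf}
If $\theta_1+\phi_1>\pi/2$, then $\|W\|_F$ is unbounded on $\cX$. The same holds for $\cX_+$.
\end{proposition}
\begin{proof}
Take $\Xs=\sigma\sum_{j\le k}u_jv_j^T$ with $\sigma>0$. If it had a certificate $\Lambda$, then (\ref{eq:polar}) would give
\[
0=e_1^T\Lambda e_1'=\sin\theta_1\sin\phi_1+(e_1-\sin\theta_1u_1)^T\Lambda(e_1'-\sin\phi_1v_1)\ge-\cos(\theta_1+\phi_1)>0 .
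\]
Hence $W\ne0$. By homogeneity, $W$ is proportional to $\sigma$.
\end{proof}

For Haar subspaces the angles are known. In the next lemma the limiting law is due to Wachter \cite{Wachter}. The convergence of the edge follows from strong asymptotic freeness \cite{CM}. The transform is the one computed in \cite[Appendix B]{CS}, with the atom at zero removed.

\begin{lemma}[\cite{Wachter,CM,CS}]\label{lem:rmt}
Let $\bU$ be Haar distributed, with $k/n\to\beta$, $l_1/n\to\eta$ and $0<\beta<\eta<1$. Put $x_{l/u}=(\sqrt{\eta(1-\beta)}\mp\sqrt{\beta(1-\eta)})^2$. Then, in probability,
\[
\theta_1\to\arcsin\sqrt\beta+\arcsin\sqrt{1-\eta},\qquad\text{that is,}\quad\cos^2\theta_1\to x_l,
\]
and $\frac1n\sum_{i\le m_1}\delta_{\cos^2\theta_i}$ converges weakly to the measure of mass $1-\eta$
\[
\nu_\eta(dx)=\frac{\sqrt{(x-x_l)(x_u-x)}}{2\pi x(1-x)}\mathbf 1_{[x_l,x_u]}(x)\,dx+\max(1-\beta-\eta,0)\,\delta_1(dx).
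\]
For $0\le z<x_l$,
\begin{equation}\label{eq:S}
S(z)\triangleq\int\frac{\nu_\eta(dx)}{x-z}=\frac{2\eta(1-\eta)}{\eta-\beta-(2\eta-1)z+\sqrt{(x_l-z)(x_u-z)}} .
\end{equation}
\end{lemma}

Thus, if $\bU$ and $\bV$ are both Haar and $l_j/n\to\eta_j\in(\beta,1)$, then $\theta_1+\phi_1$ converges in probability to
\begin{equation}\label{eq:omega}
\omega_*\triangleq2\arcsin\sqrt\beta+\arcsin\sqrt{1-\eta_1}+\arcsin\sqrt{1-\eta_2}.
\end{equation}
For $\eta_1=\eta_2=\eta$, the condition $\omega_*<\pi/2$ says that $\eta>\frac12$ and $\beta<\frac12-\sqrt{\eta(1-\eta)}$. This is the region below the PT of \cite{CS,CSa}.

\subsection{Operating below the phase transition}

\begin{theorem}[Worst case error, deterministic form]\label{thm:det}
Assume $\theta_1+\phi_1\le\omega<\pi/2$, and define $\kappa_1\ge\dots\ge\kappa_m$ by (\ref{eq:kappa}).

\noindent\textbf{(i)} For every $\Xs=L+E\in\cX$ and every unitarily invariant norm $\|\cdot\|_{ui}$,
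\begin{equation}\label{eq:main}
\boxed{\ \|W\|_{ui}\le\se\,\|\diag(\kappa_1,\dots,\kappa_m,0,\dots,0)\|_{ui}.\ }
\end{equation}
In addition,
\begin{equation}\label{eq:decay}
\|W\|_F^2\le\sum_{i\le m}\kappa_i^2\,s_i(E)^2 .
\end{equation}
\textbf{(ii)} For every $\Xs\in\cX_+$,
\begin{equation}\label{eq:psd}
\boxed{\ \|W\|_F^2\le\se^2\sum_{i\le m}\frac1{\cos2\theta_i}.\ }
\end{equation}
\textbf{(iii)} If $k+m_1+m_2\le n$, the right sides of (\ref{eq:main}) and (\ref{eq:psd}) equal the suprema of the left sides over $\cX$ and $\cX_+$. More precisely, for $\delta\in(0,1)$ there is $C=C(\delta,\omega)$ such that for every $\sigma\ge C\se$:
\begin{itemize}
\item there is an orthogonal $O$ mapping $\ran\bV$ onto $\ran\bU$ such that $\Xs=O(\sigma\bV\bV^T+\se\Pi_V)$ has $s_i(W)\ge(1-\delta)\se\kappa_i$ for all $i\le m$;
\item in the setting of $\cX_+$, there is an orthogonal projection $P\preceq\Pi_U$ such that $\Xs=\sigma\bU\bU^T+\se P$ has $s_i(W)\ge(1-\delta)\se/\sqrt{\cos2\theta_i}$ for all $i\le m$.
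\end{itemize}
\end{theorem}

\begin{proof}
Part (iii) is proved in Appendix \ref{app:sharp}. Here we prove the upper bounds.

\smallskip
\noindent\underline{\emph{1) Proof of (i).}} Write $x\prec_wy$ if, for each $j$, the sum of the $j$ largest entries of $x$ is at most the corresponding sum for $y$. We use the following standard facts \cite[Chapters II--IV]{Bhatia}.
\begin{itemize}
\item[(F1)] For orthonormal systems $(a_i)$ and $(b_i)$, $(|a_i^THb_i|)\prec_w(s_i(H))$.
\item[(F2)] $\prod_{i\le j}s_i(GH)\le\prod_{i\le j}s_i(G)s_i(H)$ for all $j$.
\item[(F3)] If $x,y$ are nonnegative and nonincreasing, and $\prod_{i\le j}x_i\le\prod_{i\le j}y_i$ for all $j$, then $x\prec_wy$.
\item[(F4)] Increasing convex functions preserve $\prec_w$. If $s(G)\prec_ws(H)$, then $\|G\|_{ui}\le\|H\|_{ui}$.
\end{itemize}
Define
\[
T_1=\sum_{i\le m_1}\sec\theta_i\,e_ip_i^T,\qquad R_1=\sum_{i\le m_1}\tan\theta_i\,u_ip_i^T,
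\]
and define $T_2,R_2$ in the same way on the column side. By (\ref{eq:frames}), every $z\in\ran J_1$ satisfies $z=T_1\Pi_Uz$ and $z-\Pi_Uz=R_1\Pi_Uz$, and likewise for $\ran J_2$. In particular,
\begin{equation}\label{eq:lift}
W=T_1(\Pi_UW\Pi_V)T_2^T .
\end{equation}
Let $\sum_i\mu_ia_ib_i^T$ be a singular value decomposition of $\Pi_UW\Pi_V$, with $\mu_1\ge\mu_2\ge\dots>0$. The vectors of Theorem \ref{thm:alg} are then $a_i'=R_1a_i$ and $b_i'=R_2b_i$. Put
\[
\tau_i=|a_i^TR_1^T\Lambda R_2b_i|,\qquad c_i=\sqrt{\tfrac12(\|Eb_i\|^2+\|E^Ta_i\|^2)},
\]
and pad $\mu,\tau,c$ with zeros to length $m$. Let $t_i=\tan\theta_i\tan\phi_i$, so that $t_1<1$. By (F1)--(F3) and $\|\Lambda\|\le1$ we have $\tau\prec_wt$. In particular all $\tau_i<1$, and (\ref{eq:key}) gives
\[
\mu_i\le c_i\,h(\tau_i),\qquad h(x)\triangleq\sqrt{2/(1-x)} .
\]
The function $\log h$ is increasing and convex on $[0,1)$. By (F4), $\prod_{i\le j}h(\tau_i)\le\prod_{i\le j}h(t_i)$ for all $j\le m$. Observe that $\kappa_i=h(t_i)\sec\theta_i\sec\phi_i$. Applying (F2) to (\ref{eq:lift}) yields
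\[
\prod_{i\le j}s_i(W)\le\prod_{i\le j}\mu_i\sec\theta_i\sec\phi_i\le\prod_{i\le j}\kappa_ic_i^\downarrow\qquad(j\le m),
\]
where $c^\downarrow$ is the nonincreasing rearrangement of $c$. The rank of $W$ is at most $m$, and (F3) gives $(s_i(W))\prec_w(\kappa_ic_i^\downarrow)$. Since $c_i\le\se$, (\ref{eq:main}) follows from (F4).

By (F4) we also have $\|W\|_F^2\le\sum_i\kappa_i^2(c_i^\downarrow)^2$. Applying (F1) to $E^TE$ and $EE^T$ gives $(c_i^2)\prec_w(s_i(E)^2)$. As $\kappa_i$ is nonincreasing, summation by parts proves (\ref{eq:decay}).

\smallskip
\noindent\underline{\emph{2) The solution for a positive semidefinite matrix.}} Write $\Xs=\left[\begin{smallmatrix}A&B\\B^T&D\end{smallmatrix}\right]\succeq0$, where $D$ is the missing block. Let $K$ minimize $\tr(K^TAK)-2\tr(K^TB)$ subject to $K^TK\preceq I$. This problem is convex, its feasible set is compact, and $K=0$ is strictly feasible. Hence there is a multiplier $N\succeq0$ with
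\begin{equation}\label{eq:kkt}
AK+KN=B,\qquad K^TKN=NK^TK=N .
\end{equation}
Set $Q=\left[\begin{smallmatrix}-K\\I\end{smallmatrix}\right]$ and $X'=\left[\begin{smallmatrix}A&B\\B^T&K^TAK\end{smallmatrix}\right]$. From (\ref{eq:kkt}),
\[
Q^TQN=2N,\qquad X'Q=-QN,\qquad
X'=\begin{bmatrix}I\\K^T\end{bmatrix}\big(A+\tfrac12KNK^T\big)\begin{bmatrix}I&K\end{bmatrix}-\tfrac12QNQ^T .
\]
The last identity expresses $X'$ as a difference of positive semidefinite matrices, the second of which has trace $\tr N$. Therefore
\[
\ell_1^*(X')\le\tr X'+2\tr N=\langle I-QQ^T,X'\rangle .
\]
The matrix $I-QQ^T$ vanishes on the missing block, and it is a contraction because $Q^TQ\preceq2I$. It is thus a certificate for $X'$, and $\hat X=X'$. Consequently $W=JZJ^T$ with $Z=D-K^TAK$, and
\begin{equation}\label{eq:syl}
\Xs Q=JZ-QN .
\end{equation}

\smallskip
\noindent\underline{\emph{3) Proof of (ii).}} Let $w$ be a unit eigenvector of $N$ with eigenvalue $\lambda\ge0$. Put $q=Qw$, $z=Zw$ and $\zeta=w^Tz$. Then $q^TJz=\zeta$ and $\lambda\|q\|^2=2\lambda$. By (\ref{eq:syl}), $Eq=Jz-\lambda q-Lq$, and so
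\begin{align*}
\|Eq\|^2&=\|Jz-\lambda q\|^2+2\lambda\,q^TLq+\big(\|Lq\|^2-2(Lq)^TJz\big)\\
&\ge\|z\|^2-2\lambda\zeta+2\lambda^2-\|\bU^TJz\|^2 .
\end{align*}
Here we used $L\succeq0$ and $Lq\in\ran\bU$. On the other hand, $E^2\preceq\se E\preceq\se\Xs$ gives
\[
\|Eq\|^2\le\se\,q^T\Xs q=\se(\zeta-2\lambda).
\]
Let $H=I-2J^T\bU\bU^TJ$, whose eigenvalues are $\cos2\theta_i\in(0,1]$. Combining the two bounds and multiplying by two,
\[
z^THz+(\|z\|^2-\zeta^2)\le2\se(\zeta-2\lambda)-(\zeta-2\lambda)^2\le\se^2 .
\]
By Cauchy--Schwarz, $\zeta^2\le(w^TH^{-1}w)\,z^THz$. Since $w^TH^{-1}w\ge1$ and $\|z\|^2\ge\zeta^2$,
\[
\|Zw\|^2=\zeta^2+(\|z\|^2-\zeta^2)\le\se^2\,w^TH^{-1}w .
\]
Summing over an orthonormal eigenbasis of $N$ gives $\|Z\|_F^2\le\se^2\tr H^{-1}$, which is (\ref{eq:psd}).
\end{proof}

Together with Lemma \ref{lem:rmt}, this determines the worst case $\RMSE$ in the linear regime.

\begin{theorem}[Worst case $\RMSE$, statistical form]\label{thm:stat}
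Let $\bU$ and $\bV$ be Haar distributed, with arbitrary dependence. Let $k/n\to\beta>0$ and $l_j/n\to\eta_j\in(\beta,1)$, and let $\omega_*$ be as in (\ref{eq:omega}). If $\omega_*>\pi/2$, then $\sup_{\cX}\RMSE=\infty$ with probability tending to one. If $\omega_*<\pi/2$, the following hold.

\noindent\textbf{(i)} In probability, $\sup_{\cX}\RMSE\to\xi$, where
\begin{equation}\label{eq:rect}
\boxed{\ \xi^2=\frac{\se^2}{(1-\beta)(1-\eta_1)(1-\eta_2)}\int_0^{1-\max(\eta_1,\eta_2)}\frac{2\,ds}{\cos\theta(s)\cos\phi(s)\cos(\theta(s)+\phi(s))}.\ }
\end{equation}
Here $\theta(s)\in[0,\pi/2)$ is defined by $\cos^2\theta(s)=\inf\{x:\nu_{\eta_1}([0,x])\ge s\}$, and $\phi(s)$ is defined likewise from $\nu_{\eta_2}$.

\noindent\textbf{(ii)} If $\eta_1=\eta_2=\eta$, then $\xi$ is given by (\ref{eq:xi}). In the setting of $\cX_+$, $\sup_{\cX_+}\RMSE\to\xi_+$ in probability, with $\xi_+$ given by (\ref{eq:xiplus}).

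\noindent\textbf{(iii)} For $\delta\in(0,1)$ there is a constant $C$, independent of $n$, with the following property. For $\sigma\ge C\se$ there are dependent orthogonal matrices $U,V$, each Haar distributed, such that $\Xs=U\diag(\sigma I_k,\se I_{n-k})V^T$ has $\RMSE\in((1-\delta)\xi,(1+\delta)\xi)$ with probability tending to one.
\end{theorem}

\begin{proof}
The case $\omega_*>\pi/2$ follows from Proposition \ref{prop:inf}. Otherwise fix $\omega\in(\omega_*,\pi/2)$. Then $\theta_1+\phi_1\le\omega$ with probability tending to one. For $x,y\ge0$ with $x+y\le\pi/2$ we have $\sin^2x+\sin^2y\le\sin^2(x+y)$. Hence $\beta+(1-\eta_1)+(1-\eta_2)<1$, and $k+m_1+m_2\le n$ for large $n$. By Theorem \ref{thm:det}, with probability tending to one,
\[
\sup_{\cX}\|W\|_F^2=\se^2\sum_{i\le m}\kappa_i^2 .
\]
Every subsequence has a further subsequence along which the limits in Lemma \ref{lem:rmt} hold almost surely, for both $\bU$ and $\bV$. Along it, $\theta_{\lceil sn\rceil}\to\theta(s)$ and $\phi_{\lceil sn\rceil}\to\phi(s)$ for almost every $s$ in the range of integration. Since $\kappa_i^2\le2/\cos^3\omega$, bounded convergence proves (i).

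If $\eta_1=\eta_2=\eta$, then $\theta(s)=\phi(s)$ and $x_l>\frac12$. The integral in (\ref{eq:rect}) becomes
\[
\int\frac{2\,\nu_\eta(dx)}{x(2x-1)}=2S(\tfrac12)-2S(0).
\]
In the same way, $\frac1n\sum_i1/\cos2\theta_i\to\int(2x-1)^{-1}\nu_\eta(dx)=\frac12S(\frac12)$. Now $x_lx_u=(\eta-\beta)^2$ and $(x_l-\frac12)(x_u-\frac12)=(\frac12-\beta)^2-\eta(1-\eta)$. Thus (\ref{eq:S}) gives $S(0)=\eta(1-\eta)/(\eta-\beta)$ and $S(\frac12)=2\psi$, which proves (ii).

For (iii), take $O$ from Theorem \ref{thm:det}(iii) with $\delta/2$ in place of $\delta$, choosing the bases in its construction measurably. If $\theta_1+\phi_1>\omega$, take any orthogonal $O$ mapping $\ran\bV$ onto $\ran\bU$. Given $(\bU,\bV)$, draw $V$ uniformly among the orthogonal matrices whose first $k$ columns span $\ran\bV$, and put $U=OV$. Then $U$ is conditionally uniform among the orthogonal matrices whose first $k$ columns span $\ran\bU$. So both $U$ and $V$ are Haar distributed, and $\Xs=O(\sigma\bV\bV^T+\se\Pi_V)$ has the required error.
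\end{proof}

\subsection{Interpretation of the obtained results}

In our notation, the value in \cite[Theorem 3.5]{CS} is
\begin{equation}\label{eq:CS}
\xi_{CS}=\se\frac{\sqrt{\int x^{-2}\,\nu_\eta(dx)}}{\sqrt{1-\beta}\,(1-\eta)} .
\end{equation}
The values $\xi_+$ and $\xi$ have the same form, with the second and third of the integrands
\[
\frac1{x^2}<\frac1{2x-1}<\frac2{x(2x-1)}\qquad(\tfrac12<x<1).
\]
Hence $\xi_{CS}<\xi_+<\xi$ everywhere below the PT. By Theorem \ref{thm:stat}(iii), $U=V$ is not the worst way to couple two Haar matrices, even for a flat tail.

The supremum over $\cX_+$ lets the tail depend on the position of the block. One could therefore hope that $\xi_{CS}$ remains an upper bound when the spectrum is fixed before $U=V$ is drawn. It does not.

\begin{proposition}\label{prop:counter}
Fix $\beta\in(0,\frac12)$ and $\delta\in(0,1)$, and let $\gamma=\frac12(1-\beta+\sqrt{1-2\beta})$. There are $C<\infty$ and $\eta_0<1$ such that the following holds for all $\sigma\ge C\se$ and $\eta\in(\eta_0,1)$. If $U$ is Haar distributed, $k/n\to\beta$, $l_1=l_2$, $l_1/n\to\eta$, and
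\[
\Xs=U\diag(\sigma I_k,\ \se I_{\lfloor\gamma n\rfloor},\ 0)\,U^T,
\]
then $\|W\|_F\ge(1-\delta)\,\se\sqrt{m/(1-2\beta)}$ with probability tending to one.
\end{proposition}
\begin{proof}
See Appendix \ref{app:counter}.
\end{proof}

As $\eta\to1$, the support of $\nu_\eta$ shrinks to $\{1-\beta\}$. The value of $\|W\|_F/(\se\sqrt m)$ that corresponds to $\xi_{CS}$ then tends to $1/(1-\beta)$. The value that corresponds to $\xi_+$ tends to $1/\sqrt{1-2\beta}$, which is strictly larger. So for small blocks a fixed spectrum nearly attains $\xi_+$, and it exceeds $\xi_{CS}$ by a factor that is unbounded as $\beta\uparrow\frac12$. The step of \cite{CS} that fails is the reduction to a flat tail.

We record two further consequences. (\textbf{\emph{i}}) (\textbf{\emph{Decaying tails}}) Take $L$ to be a best rank $k$ approximation of $\Xs$. If its singular subspaces satisfy $\theta_1+\phi_1<\pi/2$, then (\ref{eq:decay}) gives $\|W\|_F\le\kappa_1\|\Xs-L\|_F$, with no dimensional factor. (\textbf{\emph{ii}}) (\textbf{\emph{Behavior at the PT}}) For a square block, the worst case operator norm error converges to $\se\sqrt{2/(x_l(2x_l-1))}$. This diverges as the PT is approached. In contrast, $\xi$ stays bounded up to the PT, and the worst case $\RMSE$ jumps to infinity beyond it.

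\section{Numerical results}

\textbf{\emph{1) Size of the correction:}} Table \ref{tab} evaluates the three formulas at the parameters used in \cite{CS}. No simulation is involved. The first row uses
\[
\int x^{-2}\,\nu_\eta(dx)=S'(0)=\frac{\eta(1-\eta)(\eta^2-2\beta\eta+\beta)}{(\eta-\beta)^3}.
\]
The semidefinite worst case is close to $\xi_{CS}$ for small $\beta$ and about a third larger at the PT. The general worst case is between about $1.5$ and $2.35$ times $\xi_{CS}$.

\begin{table}[h]
\centering
\caption{Limiting $\RMSE/\se$ for $\eta=0.9$. The PT is at $\beta=0.2$.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\hline
$\beta$ & $0.05$ & $0.10$ & $0.15$ & $\uparrow0.20$\\
\hline
$\xi_{CS}$, from (\ref{eq:CS}) & 3.446 & 3.776 & 4.161 & 4.617\\
$\xi_+$, worst case over $\cX_+$ & 3.473 & 3.879 & 4.468 & 6.124\\
$\xi$, worst case over $\cX$ & 5.095 & 5.932 & 7.186 & 10.856\\
\hline
\end{tabular}
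\end{table}

\textbf{\emph{2) The smallest extremal matrix:}} Let $k=0$, $\se=1$ and $\Xs=\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$, with the last entry missing. Then $\hat X=\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$, with certificate $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. The error is $\sqrt2=\kappa_1$, so (\ref{eq:main}) holds with equality.

\section{Conclusion}

We determined how much $\ell_1^*$ can amplify the tail of an approximately low rank matrix when a block is missing. The amplification factors are the numbers $\kappa_i$ in (\ref{eq:kappa}), and they are sharp in all unitarily invariant norms at once. For Haar subspaces and a square block they give the closed form (\ref{eq:xi}). In the semidefinite case the sharp value is (\ref{eq:xiplus}), which replaces the formula of \cite{CS}.

Our upper bounds also cover independent $U$ and $V$, and any spectrum fixed in advance. We do not claim that they are attained in those models at a given $\eta<1$. Finding the typical error there remains open, as does the exact worst case for staggered patterns.

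\appendix

\section{Proof of Theorem \ref{thm:det}(iii)}\label{app:sharp}

By homogeneity we take $\se=1$ in both appendices. The extremal matrices are direct sums of small cells, each containing one missing direction.

\begin{lemma}\label{lem:cell}
Let $\theta,\phi\ge0$ with $\theta+\phi\le\omega<\pi/2$. Put $t=\tan\theta\tan\phi$, $e=(\sin\theta,\cos\theta,0)^T$, $e'=(\sin\phi,\cos\phi,0)^T$ and
\[
F(z)=\ell_1^*\big(\diag(\sigma,E_0)-z\,ee'^T\big).
\]
Consider the two cases
\begin{align*}
\text{(a)}\quad&E_0=\begin{bmatrix}c&d\\d&-c\end{bmatrix},\quad c=\sqrt{\tfrac{1-t}2},\quad d=\sqrt{\tfrac{1+t}2},&&z_*=\frac1{c\cos\theta\cos\phi};\\
\text{(b)}\quad&E_0=\frac12\begin{bmatrix}1+r&t\\t&1-r\end{bmatrix},\quad r=\sqrt{1-t^2},\quad\theta=\phi,&&z_*=\frac1{r\cos^2\theta}=\frac1{\sqrt{\cos2\theta}}.
\end{align*}
For each $\delta>0$ there are $C,\Delta>0$, depending only on $\delta$ and $\omega$, such that $F(z)\ge F(z_*)+\Delta$ whenever $\sigma\ge C$ and $|z-z_*|\ge\delta$.
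\end{lemma}

In case (a), $E_0$ is orthogonal and $z_*$ is the value (\ref{eq:kappa}). In case (b), $E_0$ is a rank one orthogonal projection. In both cases $z_*\ge1$.

\begin{proof}
For a scalar $s>0$, vectors $x,y$ and a matrix $D$,
\begin{equation}\label{eq:expand}
0\le\ell_1^*\left(\begin{bmatrix}s&y^T\\x&D\end{bmatrix}\right)-s-\ell_1^*(D)\le\frac{(\|x\|+\|y\|)^2}{2s}.
\end{equation}
The lower bound holds because deleting the off-diagonal blocks does not increase $\ell_1^*$. For the upper bound, split the matrix as $\frac1s\left[\begin{smallmatrix}s\\x\end{smallmatrix}\right]\left[\begin{smallmatrix}s\\y\end{smallmatrix}\right]^T+\diag(0,D-xy^T/s)$. The first term has nuclear norm at most $s+(\|x\|^2+\|y\|^2)/(2s)$, and the second at most $\ell_1^*(D)+\|x\|\|y\|/s$.

Put $\mu=z\cos\theta\cos\phi$. We apply (\ref{eq:expand}) with $s=\sigma-t\mu$ and $\|x\|,\|y\|\le|z|$. As $\sigma\to\infty$,
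\[
F(z)-\sigma\to f(\mu)\triangleq-t\mu+\ell_1^*\big(E_0-\diag(\mu,0)\big),
\]
uniformly in the angles and in bounded $z$. The nuclear norm of a symmetric $2\times2$ matrix is the larger of its absolute trace and the gap between its eigenvalues. Hence
\[
f(\mu)=-t\mu+\begin{cases}\max\{|\mu|,\sqrt{(\mu-2c)^2+4d^2}\}&\text{in case (a)},\\[2pt]
\max\{|1-\mu|,\sqrt{(\mu-r)^2+t^2}\}&\text{in case (b)}.\end{cases}
\]
For $q\ge0$, the function $-t\mu+\sqrt{(\mu-p)^2+q^2}$ has the unique minimizer $\mu_*=p+qt/\sqrt{1-t^2}$. This is $1/c$ in case (a) and $1/r$ in case (b). At $\mu_*$ the square root attains the maximum. Indeed, its square is $\mu_*^2-4c\mu_*+4=\mu_*^2$ in case (a), and $\mu_*^2-2r\mu_*+1\ge(1-\mu_*)^2$ in case (b). So $\mu_*$ is the unique minimizer of $f$, and it corresponds to $z=z_*$.

The increase of $f$ when $z$ moves from $z_*$ to $z_*\pm\delta$ is positive and continuous in the angles. By compactness it is at least some $2\Delta>0$. Thus $F(z_*\pm\delta)\ge F(z_*)+\Delta$ for all large $\sigma$, uniformly in the angles. Convexity of $F$ extends this to $|z-z_*|\ge\delta$.
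\end{proof}

We now assemble the cells. Since $k+m_1+m_2\le n$, there are orthonormal vectors $g_1,\dots,g_m$ orthogonal to $\ran\bU+\ran J_1$. There are also orthonormal $g_1',\dots,g_m'$ orthogonal to $\ran\bV+\ran J_2$. For $i\le m$ let
\[
\mathcal R_i=\mathrm{span}(u_i,p_i,g_i),\qquad\mathcal C_i=\mathrm{span}(v_i,p_i',g_i').
\]
Each family is mutually orthogonal. Let $\mathcal R_0$ and $\mathcal C_0$ be the orthogonal complements of their sums. Define $\Xs=\bigoplus_{i=0}^mX_i$, with $X_i:\mathcal C_i\to\mathcal R_i$, as follows.
\begin{itemize}
\item For $1\le i\le\min(k,m)$, let $X_i=\diag(\sigma,E_0)$ in the bases above. Here $E_0$ is from case (a) with angles $\theta_i,\phi_i$.
\item For $k<i\le m$, the cell is two-dimensional. Let $X_i=E_0$ with $t=0$.
\item Let $X_0$ map $v_j$ to $\sigma u_j$ for $m<j\le k$. Let it map the rest of $\mathcal C_0$ isometrically onto the rest of $\mathcal R_0$. Both remainders have dimension $n-k-2m$.
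\end{itemize}
Then $\Xs=O(\sigma\bV\bV^T+\Pi_V)$ for an orthogonal $O$ with $Ov_j=u_j$.

For $1\le i\le m$, let $z_i$ minimize $\ell_1^*(X_i-ze_ie_i'^T)$. For $\sigma\ge C$, Lemma \ref{lem:cell} gives $z_i\ge\kappa_i-\delta\ge(1-\delta)\kappa_i$. In a two-dimensional cell the objective is $f$ itself, so $z_i=\kappa_i$. By optimality of $z_i$, there is a subgradient $\Lambda_i:\mathcal C_i\to\mathcal R_i$ of $\ell_1^*$ at $X_i-z_ie_ie_i'^T$ with $e_i^T\Lambda_ie_i'=0$. Let $\Lambda_0:\mathcal C_0\to\mathcal R_0$ be any subgradient at $X_0$, and put $\Lambda=\bigoplus_{i=0}^m\Lambda_i$.

The vector $e_i$ lies in $\mathcal R_i$ for $i\le m$ and in $\mathcal R_0$ for $i>m$. The analogous statement holds for $e_j'$. Since $m=\min(m_1,m_2)$, the indices $i$ and $j$ cannot both exceed $m$. Therefore $e_i^T\Lambda e_j'=0$ for all $i,j$, and $\Lambda$ is a certificate for $\Xs-\sum_iz_ie_ie_i'^T$. By Lemma \ref{lem:unique}, $W=\sum_iz_ie_ie_i'^T$. As $\kappa_i$ is nonincreasing, $s_i(W)\ge(1-\delta)\kappa_i$ for all $i\le m$.

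For $\cX_+$, take $g_i'=g_i$, use case (b), and set $X_0=\sigma\sum_{m<j\le k}u_ju_j^T$. The same argument gives the second claim. Letting $\delta\to0$ identifies both suprema. \qed

\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}

Take $F$, $C$ and $\Delta$ from case (b) of Lemma \ref{lem:cell}, with $\sin^2\theta=\beta$. Then $z_*=(1-2\beta)^{-1/2}$ and $r=\sqrt{1-2\beta}/(1-\beta)$. Diagonalizing $E_0$ gives
\[
F(z)=\ell_1^*\big(\diag(\sigma,1,0)-z\,\tilde e\tilde e^T\big),\qquad\tilde e=(\sqrt{\pi_1},\sqrt{\pi_2},\sqrt{\pi_3})^T,
\]
where $\pi_1=\beta$, $\pi_2=(1-\beta)(1+r)/2=\gamma$ and $\pi_3=1-\beta-\gamma$. All three are positive.

Write $\Xs=\sigma P_1+P_2$, where $P_1,P_2$ project onto the first two groups of columns of $U$, and let $P_3=I-P_1-P_2$. Each $P_j$ is a Haar distributed projection of asymptotic relative rank $\pi_j$. Apply Lemma \ref{lem:rmt} to the ranges of $P_j$ and of $I-P_j$. If $\eta$ is close enough to one, then with probability tending to one all eigenvalues of $J^TP_jJ$ lie in any prescribed neighborhood of $\pi_j$. On this event set
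\[
G_j=P_jJ(J^TP_jJ)^{-1/2},\qquad\tilde J=\sum_{j=1}^3\sqrt{\pi_j}\,G_j .
\]
The $G_j$ are isometries with orthogonal ranges, $\tilde J$ is an isometry, and $J=\sum_jG_j(J^TP_jJ)^{1/2}$. We can therefore choose $\eta_0$, independently of $\sigma$, so that for $\eta>\eta_0$, with probability tending to one,
\[
\|J-\tilde J\|\le\rho\triangleq\frac{\Delta}{7z_*}\qquad\text{and}\qquad\cos2\theta_1\ge\frac1{4z_*^2}.
\]

Let $Y$ be any symmetric $m\times m$ matrix, with eigenvalues $y_i$ and orthonormal eigenvectors $w_i$. The spaces $\mathrm{span}(G_1w_i,G_2w_i,G_3w_i)$ are mutually orthogonal and invariant under $\Xs-\tilde JY\tilde J^T$. On the $i$th space this matrix acts as $\diag(\sigma,1,0)-y_i\tilde e\tilde e^T$. On the orthogonal complement of their sum it does not depend on $Y$. Hence
\[
\ell_1^*(\Xs-\tilde JY\tilde J^T)=\sum_iF(y_i)+\text{const}.
\]
Replacing $\tilde J$ by $J$ changes the left side by at most $2\rho\,\ell_1^*(Y)$.

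The error block $Z$ is symmetric by Lemma \ref{lem:unique}, and it minimizes $\ell_1^*(\Xs-JYJ^T)$. By (\ref{eq:psd}), $\ell_1^*(Z)\le\sqrt m\,\|Z\|_F\le2mz_*$. Compare $Y=Z$ with $Y=z_*I$, and put $\bar z=\tr Z/m$. Jensen's inequality gives
\[
F(\bar z)\le F(z_*)+6\rho z_*<F(z_*)+\Delta .
\]
By Lemma \ref{lem:cell}, $\bar z>z_*-\delta\ge(1-\delta)z_*$. Finally, $\|W\|_F=\|Z\|_F\ge\sqrt m\,\bar z$. \qed

\end{document}
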